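\documentclass[preprint,number,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\matt}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}
\newcommand{\vect}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}

\begin{document}
\begin{frontmatter}

\title{Finite termination of GMRES with the REHSS preconditioner: sharp limits on tuning the parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a saddle point problem with a symmetric positive definite leading block and $m$ independent constraints, GMRES with the relaxed HSS (REHSS) preconditioner of Salkuyeh and Masoudi terminates within $m+1$ steps in exact arithmetic. We determine how far this can be improved by varying the parameter $\alpha$ on a fixed problem. A positive integer valued function $k(\alpha)$ with maximum $K$ is the termination step of some such problem if and only if $K\le m+1$ and any $p$ distinct parameters satisfy $\sum_{i=1}^pk(\alpha_i)\ge\sum_{i=1}^p\min\{i+1,K\}-1$. The degrees $\delta(\alpha)+1$ of the minimal polynomials satisfy $\sum_{i=1}^p1/\delta(\alpha_i)\le1+(p-1)/\max\delta$. Conversely, every divisibility chain with reciprocal sum at most $1$ occurs as the values of $\delta$ at arbitrarily prescribed parameters, with $\max\delta$ arbitrarily large. We also prove an inequality of this type for eigenvalue clusters, whose constant depends on the parameters and on spectral bounds but not on the dimension. Finally, we give a matrix for which GMRES always terminates within five steps at four prescribed parameters, while GMRES(30) stagnates for some right-hand side at a fifth.
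\end{abstract}

\begin{keyword}
Saddle point problems \sep REHSS preconditioner \sep GMRES \sep Minimal polynomial \sep Symmetric pencil.
\MSC[2020] 65F08 \sep 65F10 \sep 15A22.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Consider the saddle point problem
\begin{equation}\label{saddle}
\mathcal Au=\matt{A}{B^T}{-B}{0}\vect xy=\vect fg\equiv b,
\end{equation}
in which $A\in\R^{n\times n}$ is symmetric positive definite, $B\in\R^{m\times n}$ has rank $m<n$, and $b\neq0$. These assumptions hold throughout. Mixed discretizations of flow problems and equality constrained minimization both lead to such systems; see the survey \cite{BGL}.

One standard measure of a preconditioner for \eqref{saddle} is the degree of the minimal polynomial of the preconditioned matrix, because it bounds the number of GMRES steps \cite{Saad}. In \cite{MGW}, Murphy et al. showed that block preconditioners with the exact Schur complement give degree at most three in the nonsingular case. For approximate Schur complements, Southworth et al. \cite{SSR} related GMRES on the whole system to GMRES on the preconditioned Schur complement.

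The Hermitian and skew-Hermitian splitting (HSS) of Bai et al. \cite{BGN} was turned into a saddle point preconditioner by Benzi and Golub \cite{BG}, and Cao et al. \cite{Cao} gave a relaxed version of it. In \cite{SM}, Salkuyeh and Masoudi introduced the REHSS preconditioner
\begin{equation}\label{prec}
\mathcal P_\alpha=\matt{A}{AB^T}{-B}{\alpha I},\qquad\alpha>0.
\end{equation}
They proved that the minimal polynomial of $\mathcal P_\alpha^{-1}\mathcal A$ has degree at most $m+1$ \cite[Theorem 3]{SM}. In experiments on the Stokes problem they observed clustered eigenvalues and iteration counts that depend little on $\alpha$.

The bound $m+1$ does not involve $\alpha$. This raises two questions about a fixed problem. By how much, and at how many parameters, can the bound be improved? And how many good parameters force all parameters to be good?

In \cite{GPS}, Greenbaum et al. showed that a single GMRES convergence curve can be prescribed at will. Matalon and Spillane \cite{MS} prescribed several curves for one system, corresponding to different inner products or to left and right preconditioning. In their setting all the curves end at the same step. Zhang and White \cite{ZW} bounded the iteration count of ADMM-preconditioned GMRES in terms of a condition number, for every value of the parameter. These results do not relate the termination steps at different parameters, and we know of no published characterization of them.

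In this paper, we characterize the termination step of REHSS-preconditioned GMRES, as a function of $\alpha$, by a list of linear inequalities (Theorem \ref{th1}). For the minimal polynomials we give a reciprocal sum inequality, a version of it for clusters, and a converse for divisibility chains (Theorems \ref{th2}--\ref{th4}). As a result, the second question has an exact answer. Termination within $j\ge3$ steps at $2j-2$ parameters forces a bound independent of $m$ at every parameter, and $2j-3$ parameters do not suffice. If termination within $j\ge2$ steps is known for all right-hand sides, then $j$ parameters suffice and $j-1$ do not.

We write $\norm{\cdot}$ for the Euclidean norm and $e_j$ for the $j$th coordinate vector. The grade of $v$ with respect to $M$ is $\gr(M,v)=\dim\operatorname{span}\{v,Mv,M^2v,\ldots\}$. It does not change if $M$ is shifted, multiplied by a nonzero scalar or inverted, or if $v$ is multiplied by a nonsingular matrix that commutes with $M$. Arithmetic is exact and the initial guess is zero.

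Section \ref{Sec2} reduces both questions to symmetric pencils. Section \ref{Sec3} treats one right-hand side, and Section \ref{Sec4} treats the minimal polynomial. An example is given in Section \ref{Sec5} and concluding remarks in Section \ref{Sec6}.

\section{A review of the REHSS preconditioner and its pencil}\label{Sec2}

We first express the behavior of GMRES through a matrix of order $m$. We then show that the inverse of this matrix is, in essence, an arbitrary symmetric pencil in $\alpha$.

\subsection{The preconditioned matrix}

Let $\Sigma=BA^{-1}B^T$, $G=BB^T$ and $\hat A_\alpha=(\alpha I+G)^{-1}\Sigma$. It was shown in \cite{SM} that
\begin{equation}\label{T}
\mathcal T_\alpha=\mathcal P_\alpha^{-1}\mathcal A=\matt{I}{A^{-1}B^T-B^T\hat A_\alpha}{0}{\hat A_\alpha}.
\end{equation}
The matrix $\hat A_\alpha$ is diagonalizable with positive eigenvalues. Let $\delta(\alpha)$ be the number of its distinct eigenvalues, and let $k(\alpha)$ be the step at which preconditioned GMRES finds the solution $u$. Then (see \cite{Saad})
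\[
k(\alpha)=\gr(\mathcal T_\alpha,\mathcal P_\alpha^{-1}b)=\gr(\mathcal T_\alpha,u).
\]
Right preconditioning gives the same number, since $\mathcal A\mathcal P_\alpha^{-1}=\mathcal A\mathcal T_\alpha\mathcal A^{-1}$. We have $\mathcal P_\alpha-\mathcal A=R_\alpha E$ and $I-\mathcal T_\alpha=U_\alpha E$, where
\[
R_\alpha=\vect{(A-I)B^T}{\alpha I},\qquad E=[\,0\;\;I_m\,],\qquad U_\alpha=\mathcal P_\alpha^{-1}R_\alpha .
\]
We call $\alpha$ \emph{exceptional} if $u$ lies in the range of $U_\alpha$. Since $\mathcal P_\alpha u=b+R_\alpha y$, this means that $b$ lies in the range of $R_\alpha$, that is,
\begin{equation}\label{exc}
\alpha f=(A-I)B^Tg.
\end{equation}

The following lemma is an exact form of the usual reduction to the Schur complement \cite{SSR,SM}.

\begin{lem}\label{lem1}
(a) The minimal polynomial of $\mathcal T_\alpha$ has degree exactly $\delta(\alpha)+1$.\\
(b) Let $\nu(\alpha)=\gr(\hat A_\alpha,y)$. Then $\nu(\alpha)\le k(\alpha)\le\nu(\alpha)+1$, and $k(\alpha)=\nu(\alpha)+1$ if $\alpha$ is not exceptional.\\
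(c) If $\alpha$ is exceptional, then $k(\alpha)=\gr(\hat A_\alpha,g)$. If moreover $I-\hat A_\alpha$ is nonsingular, then $k(\alpha)=\nu(\alpha)$.
\end{lem}
\begin{proof}
We drop the index $\alpha$ and put $\Gamma=UE$. By \eqref{T}, $EU=I-\hat A$. For a polynomial $\pi(t)=\pi(0)+tq(t)$ we therefore have
\begin{equation}\label{poly}
\pi(\Gamma)=\pi(0)I+Uq(I-\hat A)E.
\end{equation}
Here $\Gamma$ is singular, $U$ is injective and $E$ is surjective. Hence $\pi(\Gamma)=0$ if and only if $\pi(0)=0$ and $q(I-\hat A)=0$, which proves (a).

The identity $E\Gamma=(I-\hat A)E$ gives $k\ge\nu$. By \eqref{poly}, the least degree of a nonzero $\pi$ with $\pi(0)=0$ and $\pi(\Gamma)u=0$ is $\nu+1$. If $u$ is not in the range of $U$, then $\pi(\Gamma)u=0$ forces $\pi(0)=0$. This proves (b).

Finally, $\Gamma U=U(I-\hat A)$ gives $\gr(\Gamma,Uz)=\gr(\hat A,z)$ for all $z$. In the exceptional case $\mathcal P^{-1}b=Ug/\alpha$, and $u=Uz$ for some $z$ with $(I-\hat A)z=y$. Both claims in (c) follow.
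\end{proof}

\subsection{The associated symmetric pencil}

Define, for all real $\alpha$,
\begin{equation}\label{pencil}
Z(\alpha)=\Sigma^{-1/2}(G+\alpha I)\Sigma^{-1/2}.
\end{equation}
For $\alpha>0$ we have $Z(\alpha)=\Sigma^{1/2}\hat A_\alpha^{-1}\Sigma^{-1/2}$. Thus $Z(\alpha)$ has $\delta(\alpha)$ distinct eigenvalues, and $\gr(\hat A_\alpha,z)=\gr(Z(\alpha),\Sigma^{1/2}z)$ for all $z$.

\begin{lem}\label{lem2}
Let $X$ and $Y$ be real symmetric matrices of order $m$, and let $n>m$. For all small $\tau>0$ there are $A$ and $B$ as in \eqref{saddle} such that $A-I$ is positive definite and
\[
Z(\alpha)=2(1+\alpha)I+\tau(X+\alpha Y).
\]
In particular, $Z(\alpha)$ and $X+\alpha Y$ have the same number of distinct eigenvalues, and they give every vector the same grade.
\end{lem}
\begin{proof}
Put $\Sigma=(2I+\tau Y)^{-1}$, $G=\Sigma^{1/2}(2I+\tau X)\Sigma^{1/2}$ and
\[
B=[\,G^{1/2}\;\;0\,],\qquad A=\matt{G^{1/2}\Sigma^{-1}G^{1/2}}{0}{0}{2I_{n-m}}.
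\]
Then $BB^T=G$ and $BA^{-1}B^T=\Sigma$, so \eqref{pencil} has the stated form. As $\tau\to0$, we have $A\to2I$ and $B\to[\,I\;\;0\,]$.
\end{proof}

\section{The termination step of GMRES}\label{Sec3}

We begin with the grade of a fixed vector along a pencil. The lower bound comes from counting zeros of Krylov minors. Polynomials of the same kind are used to describe the matrices with few distinct eigenvalues; see \cite{Dom}.

\begin{lem}\label{lem3}
Let $Z(\alpha)=X+\alpha Y$ be a real pencil, $v\ne0$, $\nu(\alpha)=\gr(Z(\alpha),v)$ and $N=\max_{\alpha\in\R}\nu(\alpha)$.\\
(a) For $0\le d<N$, every minor of order $d+1$ of $[v,Z(\alpha)v,\ldots,Z(\alpha)^dv]$ is a polynomial of degree at most $d(d+1)/2$. It vanishes at each $\alpha_0\in\R$ to order at least $d+1-\nu(\alpha_0)$.\\
(b) We have $\nu(\alpha)=N$ for all but finitely many $\alpha$. Any distinct real numbers $\alpha_1,\ldots,\alpha_p$ satisfy
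\begin{equation}\label{landau}
\sum_{i=1}^p\nu(\alpha_i)\ge\sum_{i=1}^p\min\{i,N\}.
\end{equation}
\end{lem}
\begin{proof}
The column $Z(\alpha)^jv$ has degree at most $j$, which gives the degree bound. Let $q$ be the monic polynomial of degree $\nu_0=\nu(\alpha_0)$ with $q(Z(\alpha_0))v=0$. For $\nu_0\le j\le d$, replace the column $Z(\alpha)^jv$ by $Z(\alpha)^{j-\nu_0}q(Z(\alpha))v$. This is a unit triangular column operation, so the minors of order $d+1$ are unchanged. Each new column vanishes at $\alpha_0$, and (a) follows.

For each $d<N$, one of these minors is a nonzero polynomial. Taking $d=N-1$ gives the first claim of (b). Counting zeros gives
\[
\sum_{i=1}^p\nu(\alpha_i)\ge p(d+1)-\frac{d(d+1)}2,
\]
and for $d=\min\{p,N-1\}$ this is \eqref{landau}.
\end{proof}

For $p\le N$, the inequalities \eqref{landau} have the form of Landau's conditions on the scores of a tournament \cite{Landau}. The next lemma shows that there are no other restrictions, even for symmetric pencils of the smallest possible order. We solve the problem for a triangular pencil and then deform this pencil into one that is diagonally similar to a symmetric pencil.

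We need the Gale--Ryser theorem \cite{Gale,Ryser}. Let $r_j$ and $h_i$ be nonnegative integers with $\sum_jr_j=\sum_ih_i$. The theorem states that a zero-one matrix with row sums $r_j$ and column sums $h_i$ exists if and only if, for every $p$, any $p$ of the $h_i$ add up to at most $\sum_j\min\{r_j,p\}$.

\begin{lem}\label{lem4}
Let $\nu:(0,\infty)\to\{1,\ldots,N\}$ satisfy \eqref{landau} for all $p$ and all distinct positive $\alpha_1,\ldots,\alpha_p$. Then there are real symmetric matrices $X$ and $Y$ of order $N$ such that $\gr(X+\alpha Y,e_1)=\nu(\alpha)$ for all $\alpha>0$.
\end{lem}
\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$.

\emph{Step 1: assigning parameters to eigenvectors.} Put $h(\alpha)=N-\nu(\alpha)$. Then \eqref{landau} reads
\begin{equation}\label{gale}
\sum_{i=1}^ph(\alpha_i)\le\sum_{i=1}^p\max\{N-i,0\}=\sum_{j=1}^N\min\{j-1,p\}.
\end{equation}
Hence $\Omega=\{\alpha:h(\alpha)>0\}$ is finite and $\sum_\Omega h\le N(N-1)/2$. Add distinct negative numbers to $\Omega$, each with $h=1$, until $\sum_\Omega h=N(N-1)/2$. This preserves \eqref{gale}. Indeed, the new values of $h$ are the smallest ones, and the right-hand side grows by at least one with each increase of $p$ until it reaches $N(N-1)/2$. By the Gale--Ryser theorem there are subsets $\Omega_1,\ldots,\Omega_N$ of $\Omega$ with $|\Omega_j|=j-1$ such that each $\alpha\in\Omega$ belongs to exactly $h(\alpha)$ of them.

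\emph{Step 2: a triangular solution.} For $t\in\R$ and a real array $c=(c_{jl})_{1\le l<j\le N}$, define $M=M(\alpha;c,t)$ by
\[
M_{jj}=j,\qquad
M_{jl}=\begin{cases}c_{jl}+\alpha,&l=j-1,\\c_{jl},&l<j-1,\end{cases}\qquad
M_{lj}=t^{2(j-l)}M_{jl}\quad(l<j).
\]
For $t=0$ this matrix is lower triangular, with simple eigenvalues $1,\ldots,N$. Fix $j\ge2$ and let $M'$ be its leading block of order $j-1$. A left eigenvector for the eigenvalue $j$ is
\[
\big[\,(M_{j1},\ldots,M_{j,j-1})(jI-M')^{-1},\;1,\;0,\ldots,0\,\big].
\]
With $\gamma(\alpha)=(jI-M')^{-1}e_1$, its first entry is
\[
\phi_j(\alpha;c,0)=\alpha\gamma_{j-1}(\alpha)+\sum_{l=1}^{j-1}c_{jl}\gamma_l(\alpha).
\]
Forward substitution gives $(j-1)\gamma_1=1$ and $(j-l)\gamma_l=\sum_{s<l}M_{ls}\gamma_s$ for $1<l<j$. Thus $\gamma_l$ is a polynomial in $\alpha$ of degree exactly $l-1$, and it involves only the rows of $c$ above row $j$. It follows that the square matrix
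\[
J_j=[\gamma_l(\alpha)]_{\alpha\in\Omega_j,\;1\le l<j}
\]
is nonsingular. Taking $j=2,\ldots,N$ in turn, we can therefore choose row $j$ of $c$ so that $\phi_j(\alpha;c,0)=0$ for all $\alpha\in\Omega_j$. Call the result $c^0$.

\emph{Step 3: symmetrization.} For each of the finitely many $\alpha\in\Omega$, the simple eigenvalues and their left eigenvectors extend to real analytic functions of $(c,t)$ near $(c^0,0)$. We keep the $j$th entry of the $j$th eigenvector equal to one, and denote its first entry by $\phi_j(\alpha;c,t)$. The system
\begin{equation}\label{system}
\phi_j(\alpha;c,t)=0,\qquad\alpha\in\Omega_j,\quad j=2,\ldots,N,
\end{equation}
has $N(N-1)/2$ equations. Its Jacobian with respect to $c$ at $(c^0,0)$ is block lower triangular, with nonsingular diagonal blocks $J_2,\ldots,J_N$. By the implicit function theorem, \eqref{system} has a solution $c$ near $c^0$ for some small $t>0$. Fix these $c$ and $t$, let $D=\operatorname{diag}(1,t,\ldots,t^{N-1})$, and put
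\[
X+\alpha Y=DM(\alpha;c,t)D^{-1}.
\]
For $l<j$, the entries $(j,l)$ and $(l,j)$ of this matrix both equal $t^{j-l}M_{jl}$. So $X$ and $Y$ are symmetric.

\emph{Step 4: the grades.} Let $\nu'(\alpha)=\gr(X+\alpha Y,e_1)=\gr(M(\alpha;c,t),e_1)$. For $\alpha\in\Omega$, Eq.~\eqref{system} provides $h(\alpha)$ independent left eigenvectors of $M$ that annihilate $e_1$, and hence its whole Krylov space. Thus $N-\nu'(\alpha)\ge h(\alpha)$ on $\Omega$. The matrix $Y$ is tridiagonal with nonzero subdiagonal, so $\gr(Y,e_1)=N$. Consequently
\[
\det[e_1,(X+\alpha Y)e_1,\ldots,(X+\alpha Y)^{N-1}e_1]
\]
has degree exactly $N(N-1)/2$, and Lemma \ref{lem3}(a) gives
\[
\sum_{\alpha\in\R}\big(N-\nu'(\alpha)\big)\le\frac{N(N-1)}2=\sum_{\alpha\in\Omega}h(\alpha).
\]
Therefore $N-\nu'=h$ on $\Omega$ and $\nu'=N$ outside $\Omega$.
\end{proof}

We can now describe all possible ways in which the termination step depends on the parameter.

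\begin{thm}\label{th1}
Let $n>m\ge1$, and let $k$ be a bounded function from $(0,\infty)$ to the positive integers, with maximum $K$. There is a problem \eqref{saddle} for which GMRES with the preconditioner $\mathcal P_\alpha$ terminates at step $k(\alpha)$ for every $\alpha>0$ if and only if $K\le m+1$ and
\begin{equation}\label{main}
\sum_{i=1}^pk(\alpha_i)\ge\sum_{i=1}^p\min\{i+1,K\}-1
\end{equation}
for all $p\ge1$ and all distinct $\alpha_1,\ldots,\alpha_p>0$.
\end{thm}
\begin{proof}
\emph{Necessity.} Lemma \ref{lem1} gives $K\le m+1$. If $y=0$, then $k\equiv1$ and \eqref{main} holds. Let $y\neq0$. By \eqref{exc}, either at most one parameter is exceptional, or $f=0$ and $AB^Tg=B^Tg$.

In the first case, apply Lemma \ref{lem3} to the pencil \eqref{pencil} and $v=\Sigma^{1/2}y$. By Lemma \ref{lem1}(b), $K=N+1$ and $\sum_ik(\alpha_i)\ge\sum_i\nu(\alpha_i)+p-1$. So \eqref{landau} implies \eqref{main}.

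In the second case, every parameter is exceptional. Lemma \ref{lem1}(c) gives $k(\alpha)=\gr(Z(\alpha),v)$ with $v=\Sigma^{1/2}g\ne0$, and so $N=K$ in Lemma \ref{lem3}. Moreover $\Sigma g=Gg$, that is, $Z(0)v=v$. Applying \eqref{landau} to the $p+1$ numbers $0,\alpha_1,\ldots,\alpha_p$ yields $\sum_ik(\alpha_i)\ge\sum_i\min\{i+1,K\}$.

\emph{Sufficiency.} If $K=1$, take any problem whose solution has $y=0$. Let $K\ge2$ and $N=K-1$. If $k$ is constant, put $\nu\equiv N$. Otherwise let $\beta$ be a point where $k$ is smallest, so that $k(\beta)<K$, and put
\[
\nu(\beta)=k(\beta),\qquad\nu(\alpha)=k(\alpha)-1\quad(\alpha\ne\beta).
\]
Then $\nu\le N$, and we claim that $\nu$ satisfies \eqref{landau}. For a set containing $\beta$, this is \eqref{main}. For a set $\{\alpha_1,\ldots,\alpha_p\}$ not containing $\beta$, we must show that
\begin{equation}\label{strong}
\sum_{i=1}^pk(\alpha_i)\ge\sum_{i=1}^p\min\{i+1,K\}.
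\end{equation}
If $k(\beta)\ge p+2$, this follows from the minimality of $k(\beta)$. Otherwise $k(\beta)\le\min\{p+2,K\}-1$, and \eqref{strong} follows from \eqref{main} for $\alpha_1,\ldots,\alpha_p,\beta$. This proves the claim, and the case $p=1$ shows that $\nu\ge1$.

Take $X$ and $Y$ from Lemma \ref{lem4} and extend them by zeros to order $m\ge N$. Take $A$ and $B$ from Lemma \ref{lem2} and put $y=\Sigma^{-1/2}e_1$. Then $\gr(\hat A_\alpha,y)=\nu(\alpha)$ for all $\alpha>0$. It remains to choose $u=[x;y]$ and to set $b=\mathcal Au$.

If $k$ is constant, take $x=0$. Then $f\ne0$ and $g=0$, so no parameter is exceptional, and GMRES always terminates at step $K$.

Otherwise, note that $G-\Sigma$ is positive definite because $A-I$ is. Hence all eigenvalues of $\hat A_\beta$ are less than one. Take $u=U_\beta(I-\hat A_\beta)^{-1}y$, whose second block is $y$. Then $\beta$ is exceptional. We have $f\neq0$, since otherwise \eqref{exc} would give $g=0$ and $b=0$. So no other parameter is exceptional. By Lemma \ref{lem1}, GMRES terminates at step $\nu(\beta)=k(\beta)$ for the parameter $\beta$, and at step $\nu(\alpha)+1=k(\alpha)$ for all others.
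\end{proof}

Thus, unless every parameter gives termination within $p$ steps, $p$ different parameters need at least $1+3+4+\cdots+(p+1)$ steps in total. The proof of Lemma \ref{lem2} shows that the problems in Theorem \ref{th1} can be chosen with the condition numbers of $A$ and $B$ arbitrarily close to one.

\begin{cor}\label{cor1}
Let $j\ge3$. If $k(\alpha)\le j$ at $2j-2$ distinct parameters, then $k(\alpha)\le2j-2$ for all $\alpha>0$. On the other hand, for any $2j-3$ distinct parameters and any $n>m\ge j$, there is a problem with $k(\alpha)=j$ at these parameters and $k(\alpha)=m+1$ at all others.
\end{cor}
\begin{proof}
Let $p=2j-2\ge4$. If $K\ge p+1$, then \eqref{main} gives $pj\ge p(p+3)/2-1=pj+p/2-1$, which is false. For the second claim, note that $pj\ge p(p+3)/2$ whenever $p\le2j-3$. Adding a parameter with $k=K$ to a set preserves \eqref{main}. So Theorem \ref{th1} applies.
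\end{proof}

\section{Eigenvalue clusters and the minimal polynomial}\label{Sec4}

By Lemma \ref{lem1}(a), the largest termination step over all right-hand sides is $\delta(\alpha)+1$. To bound $\delta$ from below, we first prove an inequality that tolerates perturbed eigenvalues and outliers. Let $\mu_1(\alpha),\ldots,\mu_m(\alpha)$ be the eigenvalues of $\hat A_\alpha$, and put
\[
\omega(\alpha,\varepsilon)=\frac1{m^2}\,\#\{(j,l):|\mu_j(\alpha)-\mu_l(\alpha)|\le\varepsilon\}.
\]
If $d$ intervals of length $\varepsilon$ cover the eigenvalues, then the Cauchy--Schwarz inequality gives $\omega(\alpha,\varepsilon)\ge1/d$.

\begin{thm}\label{th2}
Let $p\ge2$ and let $\alpha_1,\ldots,\alpha_p,\beta$ be distinct positive numbers. Suppose that at these parameters the eigenvalues of $\hat A_\alpha$ lie in $[\mu_-,\mu_+]\subset(0,\infty)$. There is a constant $C$, depending only on these parameters and on $\mu_\pm$, such that
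\begin{equation}\label{cluster}
\sum_{i=1}^p\omega(\alpha_i,\varepsilon)\le1+(p-1)\,\omega\big(\beta,C\varepsilon^{1/(p-1)}\big)\qquad\text{for all }\varepsilon\ge0.
\end{equation}
\end{thm}
\begin{proof}
Below, $C_1,C_2,C_3$ depend only on the parameters and on $\mu_\pm$. The symmetric matrix $L(\alpha)=Z(\alpha)\otimes I-I\otimes Z(\alpha)$ has an orthonormal eigenbasis indexed by the pairs $(j,l)$, with eigenvalues $1/\mu_j(\alpha)-1/\mu_l(\alpha)$. Let $V(\alpha,\varepsilon)$ be the span of the basis vectors with $|\mu_j(\alpha)-\mu_l(\alpha)|\le\varepsilon$. Its dimension is $m^2\omega(\alpha,\varepsilon)$, and for $\eta>0$,
\begin{align*}
\norm{L(\alpha_i)v}&\le\mu_-^{-2}\varepsilon\norm v&&\text{if }v\in V(\alpha_i,\varepsilon),\\
\norm{L(\beta)v}&\ge\mu_+^{-2}\eta\norm v&&\text{if }v\perp V(\beta,\eta).
\end{align*}
Put $s_i=1/(\alpha_i-\beta)$. Since $L$ is affine in $\alpha$, the matrix $L'=s_i(L(\alpha_i)-L(\beta))$ does not depend on $i$, and $\norm{L'}\le2|s_1|/\mu_-$.

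Suppose that $\eta>0$ and
\begin{equation}\label{fail}
\sum_{i=1}^p\omega(\alpha_i,\varepsilon)>1+(p-1)\,\omega(\beta,\eta).
\end{equation}
Then $\omega(\beta,\eta)<1$, so $\eta<\mu_+$. For $v_i\in V(\alpha_i,\varepsilon)$, put $z_j=\sum_is_i^jv_i$. The conditions
\[
z_0=0,\qquad z_1,\ldots,z_{p-1}\perp V(\beta,\eta)
\]
are $m^2+(p-1)m^2\omega(\beta,\eta)$ homogeneous linear equations for $(v_1,\ldots,v_p)$. By \eqref{fail}, they have a solution with $\max_i\norm{v_i}=1$. The identity
\[
L(\beta)z_{j+1}+L'z_j=\sum_{i=1}^ps_i^{j+1}L(\alpha_i)v_i
\]
gives $\eta\norm{z_{j+1}}\le C_1(\norm{z_j}+\varepsilon)$ for $0\le j\le p-2$. Since $z_0=0$ and $\eta<\mu_+$, we obtain $\norm{z_j}\le C_2\varepsilon/\eta^{p-1}$ for $0\le j\le p-1$. The Vandermonde matrix $[s_i^j]$ is nonsingular, so $1\le C_3\max_{0\le j<p}\norm{z_j}$. Hence \eqref{fail} implies $\eta\le C\varepsilon^{1/(p-1)}$, where $C=(C_2C_3)^{1/(p-1)}$.

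So \eqref{fail} is false for every $\eta>C\varepsilon^{1/(p-1)}$. As $\omega(\beta,\cdot)$ is right continuous, \eqref{cluster} follows.
\end{proof}

For instance, suppose that the eigenvalues form $d$ clusters of width $\varepsilon$ at $d+1$ parameters. Then $\omega(\beta,C\varepsilon^{1/d})\ge1/d^2$, so some interval of length $2C\varepsilon^{1/d}$ contains at least $m/d^2$ eigenvalues of $\hat A_\beta$.

The next two proofs use the theorem of Helton and Vinnikov \cite{HV}, in the form of the Lax conjecture \cite{LPR}. After dehomogenization it reads as follows.
\begin{quote}
Let $F(\lambda,\alpha)$ be a real polynomial of total degree $N$ in which $\lambda^N$ has coefficient one. If $F(\cdot,\alpha)$ has only real roots for every real $\alpha$, then $F(\lambda,\alpha)=\det(\lambda I-X-\alpha Y)$ for some real symmetric $X$ and $Y$ of order $N$.
\end{quote}

\begin{thm}\label{th3}
Let $N=\max_{\alpha>0}\delta(\alpha)$. Any distinct $\alpha_1,\ldots,\alpha_p>0$ satisfy
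\begin{equation}\label{kraft}
\sum_{i=1}^p\frac1{\delta(\alpha_i)}\le1+\frac{p-1}N.
\end{equation}
\end{thm}
\begin{proof}
The case $p=1$ is trivial. The polynomial $\det(\lambda I-Z(\alpha))$ is monic in $\lambda$, and its total degree equals its degree in $\lambda$. Both degrees are additive, so its irreducible real factors have the same two properties after scaling. Let $F$ be the product of the distinct factors. For every real $\alpha$, the set of roots of $F(\cdot,\alpha)$ is the spectrum of $Z(\alpha)$. Since $F$ is square free, these roots are simple for all but finitely many $\alpha$. Thus $F$ has degree $N$.

By the Helton--Vinnikov theorem and Lemma \ref{lem2}, there is a problem with $N$ constraints and the same function $\delta$. Choose $\beta\notin\{\alpha_1,\ldots,\alpha_p\}$ with $\delta(\beta)=N$. For the new problem, $\omega(\beta,0)=1/N$ and $\omega(\alpha_i,0)\ge1/\delta(\alpha_i)$. Now apply Theorem \ref{th2} with $\varepsilon=0$.
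\end{proof}

Inequality \eqref{kraft} can also be deduced from the classical bound $\sum_Pm_P(m_P-1)\le N(N-1)$ for the multiplicities of a reduced plane curve \cite{Fulton}. That argument concerns exact multiplicities and does not give Theorem \ref{th2}. For $p=3$, the threshold $\sum_i1/\delta_i=1$ is the boundary of the Dynkin case in the theory of sums of self-adjoint operators with prescribed spectra \cite{KPS}.

When $N\to\infty$, \eqref{kraft} becomes $\sum_i1/\delta(\alpha_i)\le1$. The next theorem shows that for divisibility chains this condition is also sufficient, for any number and any position of the parameters.

\begin{thm}\label{th4}
Let $\alpha_1,\ldots,\alpha_p>0$ be distinct. Let $\delta_1\mid\delta_2\mid\cdots\mid\delta_p\mid m$ be positive integers with $\sum_{i=1}^p1/\delta_i\le1$, and let $n>m$. Then there are $A$ and $B$ such that the minimal polynomial of $\mathcal P_\alpha^{-1}\mathcal A$ has degree $\delta_i+1$ for $\alpha=\alpha_i$, $1\le i\le p$, and degree $m+1$ for every other $\alpha>0$.
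\end{thm}
\begin{proof}
Put $\delta_0=1$, $\delta_{p+1}=m$ and $q_i=\delta_i/\delta_{i-1}$. For real $\alpha$ define
\[
\sigma_i=\frac{|\alpha-\alpha_i|}{\sqrt{(1+\alpha^2)(1+\alpha_i^2)}}\le1,\qquad
w_0=\sqrt{1+\alpha^2},\qquad w_i=\sigma_iw_{i-1}^{q_i}\quad(1\le i\le p).
\]
Up to a positive constant factor, $w_i^2$ equals
\[
(1+\alpha^2)^{r_i}\prod_{j=1}^i(\alpha-\alpha_j)^{2\delta_i/\delta_j},\qquad r_i=\delta_i\Big(1-\sum_{j=1}^i\frac1{\delta_j}\Big).
\]
By hypothesis $r_i$ is a nonnegative integer. So $w_i^2$ is a polynomial of degree $2\delta_i$, whose real zeros are $\alpha_1,\ldots,\alpha_i$.

Let $T_q$ be the Chebyshev polynomial of degree $q$, and put $D_q(\xi,w)=2w^qT_q(\xi/(2w))$. This is a homogeneous polynomial of degree $q$ that is even in $w$ and satisfies $D_q(\xi,0)=\xi^q$. Define
\[
F_0=\lambda,\qquad F_i=D_{q_i}(F_{i-1},w_{i-1})\quad(1\le i\le p+1).
\]
By induction, $F_i$ is a real polynomial in $(\lambda,\alpha)$ of total degree $\delta_i$, in which $\lambda^{\delta_i}$ has coefficient one.

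We claim that if $1\le i\le p+1$, $\alpha\notin\{\alpha_1,\ldots,\alpha_{i-1}\}$ and $t$ is real with $|t|<2w_{i-1}^{q_i}$, then the equation $F_i(\lambda,\alpha)=t$ has $\delta_i$ distinct real solutions $\lambda$. Indeed, $D_{q_i}(\xi,w_{i-1})=t$ has $q_i$ distinct solutions $\xi$ in $(-2w_{i-1},2w_{i-1})$. For each of them, $F_{i-1}(\lambda,\alpha)=\xi$ has $\delta_{i-1}$ distinct real solutions. This is clear for $i=1$. For $i>1$ it follows from the claim for $i-1$, because $w_{i-1}\le w_{i-2}^{q_{i-1}}$. This proves the claim.

Take $t=0$. If $\alpha\notin\{\alpha_1,\ldots,\alpha_p\}$, then $F_{p+1}(\cdot,\alpha)$ has $m$ distinct real roots. At $\alpha=\alpha_i$ we have $w_j=0$ for all $j\ge i$, so
\[
F_{p+1}(\cdot,\alpha_i)=F_i(\cdot,\alpha_i)^{m/\delta_i}.
\]
By the claim, all roots of this polynomial are real, and exactly $\delta_i$ of them are distinct. The Helton--Vinnikov theorem shows that $F_{p+1}$ is the characteristic polynomial of a real symmetric pencil of order $m$. Lemmas \ref{lem2} and \ref{lem1}(a) finish the proof.
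\end{proof}

In particular, the values $\delta(\alpha_i)=2^{\ell_i}$ occur with arbitrarily large $N$ if and only if $\sum_i2^{-\ell_i}\le1$, which is Kraft's inequality for prefix codes. For arbitrary positive integers $d_i$, the bounds $\delta(\alpha_i)\le d_i$ force $N$ to be bounded if $\sum_i1/d_i>1$. They allow arbitrarily large $N$ if $\sum_i1/d_i\le1/2$, as one sees by rounding each $d_i$ down to a power of two.

\begin{cor}\label{cor2}
Let $j\ge2$. If the minimal polynomial of $\mathcal P_\alpha^{-1}\mathcal A$ has degree at most $j$ at $j$ distinct parameters, then it has degree at most $(j-1)^2+1$ for all $\alpha>0$. On the other hand, for any $j-1$ distinct parameters and any positive multiple $m$ of $j-1$, there are $A$ and $B$ for which the degree is $j$ at these parameters and $m+1$ at all others.
\end{cor}
\begin{proof}
By \eqref{kraft}, $j/(j-1)\le1+(j-1)/N$, that is, $N\le(j-1)^2$. The second claim is Theorem \ref{th4} with $p=\delta_1=\cdots=\delta_p=j-1$.
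\end{proof}

\section{An example}\label{Sec5}

Late termination does not by itself mean slow convergence. The next theorem shows that, at any one parameter, the delay can be made a complete stagnation without changing the function $\delta$. It is in the spirit of \cite{GPS}, but here the matrix must keep the form \eqref{T}.

\begin{thm}\label{th5}
Let $\Sigma$ and $G$ be symmetric positive definite matrices of order $m$, and let $\beta>0$. There is a problem \eqref{saddle} with $n=m+1$, $BA^{-1}B^T=\Sigma$ and $BB^T=G$ for which the first $\delta(\beta)$ iterates of GMRES with the left preconditioner $\mathcal P_\beta$ are zero.
\end{thm}
\begin{proof}
Let $H=G^{-1/2}\Sigma G^{-1/2}$. For $a\in\R^m$, put
\[
B=[\,G^{1/2}\;\;0\,],\qquad A^{-1}=\matt{H}{a}{a^T}{1+a^TH^{-1}a}.
\]
Then $A$ is positive definite, $BA^{-1}B^T=\Sigma$ and $BB^T=G$. So $\hat A_\beta$ does not depend on $a$. The last row of the $(1,2)$ block in \eqref{T} is $a^TG^{1/2}$. Choose $z$ with $\gr(\hat A_\beta,z)=\delta(\beta)$, and let $r=[e_n;z]$. For $j\ge1$,
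\[
r^T\mathcal T_\beta^jr=1+z^T\hat A_\beta^jz+a^TG^{1/2}(I+\hat A_\beta+\cdots+\hat A_\beta^{j-1})z.
\]
For $1\le j\le\delta(\beta)$, the vectors that multiply $a^T$ are linearly independent. Hence we can choose $a$ so that $r^T\mathcal T_\beta^jr=0$ for all these $j$. With $b=\mathcal P_\beta r$, the initial preconditioned residual is $r$. It is orthogonal to $\mathcal T_\beta r,\ldots,\mathcal T_\beta^{\delta(\beta)}r$, so zero is the minimizing iterate in each of the first $\delta(\beta)$ steps.
\end{proof}

Now take the four parameters of the tables in \cite{SM}, namely $\alpha_1=10^{-4}$, $\alpha_2=10^{-2}$, $\alpha_3=1$ and $\alpha_4=10^2$, and let $\beta$ be any other positive number. Let $X+\alpha Y$ be the weighted adjacency matrix of a cycle with $m=60$ vertices, whose edge weights repeat the pattern
\[
\alpha-\alpha_1,\quad\alpha-\alpha_2,\quad\alpha-\alpha_3,\quad\alpha-\alpha_4 .
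\]
At $\alpha=\alpha_i$ the cycle falls into $15$ identical paths with four vertices each, so there are at most four distinct eigenvalues. At $\alpha=\beta$ no weight vanishes, and an eigenvector for a given eigenvalue is determined by two consecutive entries. So every eigenvalue has multiplicity at most two, and there are at least $30$ distinct ones.

Take $\Sigma$ and $G$ from Lemma \ref{lem2} and apply Theorem \ref{th5}. We obtain a saddle point matrix of order $121$ for which GMRES terminates within five steps, for every right-hand side, at each of the four parameters. At the parameter $\beta$, left preconditioned GMRES(30) makes no progress at all for a suitable right-hand side.

The same construction works for any four parameters, but no such example exists for five. By Corollary \ref{cor2}, termination within five steps for every right-hand side at five parameters forces termination within $17$ steps at every parameter.

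\section{Concluding remarks}\label{Sec6}

For a fixed right-hand side, the inequalities \eqref{main} describe exactly how far the choice of $\alpha$ can improve the bound $m+1$ for the REHSS preconditioner. For all right-hand sides at once, the improvement is limited by a reciprocal sum with the sharp threshold $1$, and a similar limit holds for eigenvalue clusters. These are statements about the whole class \eqref{saddle} in exact arithmetic. They do not contradict the insensitivity to $\alpha$ observed in \cite{SM} for Stokes problems at a fixed tolerance.

Two questions remain open here. We have not determined which bounds $d_i$ with $1/2<\sum_i1/d_i\le1$ allow arbitrarily large $N$ when the $d_i$ do not form a divisibility chain. Also, the number of parameters in Corollary \ref{cor2} is optimal, but we do not claim that the bound $(j-1)^2+1$ is.

\end{document}
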